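# Semigraphoids Generated by Two Triangulated Markov Nets are Stochastic Conditional Independence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený proved that the semigraphoid generated by two CI-statements (CI = conditional independence) is a stochastic CI-model. We show that each of the two statements can be replaced by a whole triangulated Markov net, the two nets having arbitrary sets of variables. This follows from an extension theorem: any stochastic CI-model and any compatible triangulated net together generate a stochastic CI-model. We also prove that the graphoid generated by two arbitrary Markov nets is induced by a strictly positive measure. Hence the graphoid rules yield every inference rule that is sound for strictly positive measures and has two antecedents, or any number of antecedents on two sets of variables. Examples show that triangulation cannot be omitted in the semigraphoid results and that two nets cannot be replaced by three.

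## 1 INTRODUCTION

Knowledge about conditional independence (CI) often comes from several sources, each concerned with its own set of variables. The usual tools for combining it are the semigraphoid inference rules and, for strictly positive measures, the graphoid rules (Pearl and Paz 1987). Pearl (1988) conjectured that these rules find every probabilistic consequence. They do not: no finite list of such rules describes stochastic CI-models (Studený 1992), and CI-implication is undecidable (Li 2023). It is therefore useful to know for which inputs the simple rules lose nothing.

Classical answers cover statements that all involve the same variables (Malvestuto 1992), (Geiger and Pearl 1993), and the recursive lists that define Bayesian nets (Geiger and Pearl 1990). Studený (1994, 1997) added an answer of another kind: the semigraphoid closure of any two statements is a stochastic CI-model. His proof uses ten special measures and about sixty cases. Matúš (2004) classified the semigraphoids with two generators and reproved the theorem by means of linear representations. Boege (2022) obtained an analogue for gaussoids and two elementary statements. Graphoid closures were studied algorithmically by Baioletti *et al.* (2009). To our knowledge, their representability by strictly positive measures has not been established even for two generators.

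A single CI-statement is the same thing as a Markov net with two cliques. In this paper the two statements are replaced by two nets, which may carry any number of statements.

- Adding a compatible triangulated net to *any* stochastic CI-model and taking the semigraphoid closure gives a stochastic CI-model. Strict positivity is preserved (Theorem 1).
- The semigraphoid closure of two triangulated nets is a stochastic CI-model, with a linear representation over every finite field. No compatibility is needed (Theorem 2a). This contains Studený's theorem.
- The graphoid closure of two arbitrary nets is induced by a strictly positive measure (Theorem 2b).

Theorem 2 also allows any number of nets whose variable sets meet pairwise in one common set. The proofs do not use Studený's theorem or its case analysis.

## 2 BASIC DEFINITIONS AND FACTS

All sets of variables are subsets of a finite set $N$, and juxtaposition denotes union. We write $T(V)$ for the set of triplets $\langle A,B|C\rangle$ of disjoint subsets of $V$ with $A,B\neq\emptyset$. The *scope* of the triplet is $ABC$. The triplet is *elementary* if $A$ and $B$ are singletons. Triplets with $A$ or $B$ empty are called trivial and are regarded as always valid.

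<u>Definition 1</u> (CI-model)
Every variable has a nonempty finite state space. A probability measure $P$ over $V$ *satisfies* $\langle A,B|C\rangle$ if its marginals obey $P^{ABC}P^C=P^{AC}P^{BC}$. The set $I(P)$ of satisfied triplets is a *stochastic CI-model*. It is a *positive CI-model* if $P$ can be chosen positive, which always means strictly positive. A measure is *linear* over a finite field $\mathbb F$ if all its variables are linear images of one uniformly distributed vector over $\mathbb F$.

<u>Definition 2</u> (semigraphoid, graphoid)
A *semigraphoid* is a set of triplets closed under the rules

- $\langle A,B|C\rangle\to\langle B,A|C\rangle$ (symmetry),
- $\langle A,BC|D\rangle\to\langle A,C|D\rangle$ (decomposition),
- $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$ (weak union),
- $\langle A,B|CD\rangle\ \&\ \langle A,C|D\rangle\to\langle A,BC|D\rangle$ (contraction).

A *graphoid* is in addition closed under

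- $\langle A,B|CD\rangle\ \&\ \langle A,C|BD\rangle\to\langle A,BC|D\rangle$ (intersection).

The corresponding closures of a set $\Sigma$ are denoted by $\mathrm{sem}(\Sigma)$ and $\mathrm{gr}(\Sigma)$. They do not depend on the ambient set $N$.

Every $I(P)$ is a semigraphoid, and it is a graphoid if $P$ is positive. The *product* of two measures over the same set is formed by taking independent random vectors with these laws and pairing their coordinates. Its CI-model is the intersection of the two CI-models (Geiger and Pearl 1990). Products preserve positivity and linearity.

<u>Lemma 1</u>
Let $M\subset T(N)$ be a semigraphoid. Suppose that each elementary $t\notin M$ is violated by a measure satisfying $M$. Then $M=I(P)$ for some $P$. If all the given measures are positive, or all are linear over $\mathbb F$, then $P$ can be chosen so as well.

*Proof:* Take the product of the given measures, or independent uniform variables if none are given. Its CI-model has the same elementary triplets as $M$. A semigraphoid is determined by its elementary triplets (Matúš 1992). □

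The next lemma is the usual parity construction, cf. (Geiger *et al.* 1991).

<u>Lemma 2</u>
An elementary triplet with scope $W$ is violated by a measure that satisfies all triplets whose scope does not contain $W$. One can choose this measure positive, or else linear over a given $\mathbb F$.

*Proof:* Take the measure on $\{-1,1\}^N$ proportional to $1+\frac12\prod_{i\in W}\sigma_i$, or the uniform measure on $\{\omega\in\mathbb F^N:\sum_{i\in W}\omega_i=0\}$. Both violate the triplet and have uniform marginals on all sets not containing $W$. □

<u>Definition 3</u> (Markov net, trace)
Let $G$ be an undirected graph on $V$. Its *Markov net* $I(G)$ consists of those $\langle A,B|C\rangle\in T(V)$ for which every path from $A$ to $B$ meets $C$. The graph is *triangulated* if it has no chordless cycle of length at least four. A function *factorizes over* $G$ if it is a product of nonnegative functions, each depending on a complete set of $G$.

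Given $S\subset V$, the connected components $\Lambda$ of $G-S$ are called *outer components*. The set of neighbours of $\Lambda$ in $S$ is denoted by $\partial\Lambda$. The *trace* $G^S$ is the graph on $S$ in which two vertices are adjacent if they are adjacent in $G$ or lie in a common $\partial\Lambda$.

Cutting paths at their vertices in $S$ shows that $I(G^S)=I(G)\cap T(S)$. Each member of $I(G)$ follows by decomposition and symmetry from a member with scope $V$. We need three standard facts, for which see Lauritzen (1996, Section 3.2.1).

**(G1)** $I(G)$ is the graphoid closure of the triplets $\langle a,b|V\setminus ab\rangle$ with $a,b$ nonadjacent (Pearl and Paz 1987).

**(G2)** A measure that factorizes over $G$ satisfies $I(G)$. For triangulated $G$ the converse holds.

**(G3)** If $P$ is positive and satisfies $I(G)$, then $\log P=\sum_K\phi_K$, with $K$ ranging over the complete sets. Here, for any fixed configuration $\omega^*$,
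$$\phi_K(\omega_K)=\sum_{J\subset K}(-1)^{|K\setminus J|}\log P(\omega_J,\omega^*_{V\setminus J}).$$

Triangulation will also be used through a convexity property, cf. (Farber and Jamison 1986). The empty set counts as connected.

<u>Lemma 3</u>
If $G$ is triangulated, $\Lambda$ is an outer component and $U$ is connected in $G$, then $U\cap(\Lambda\cup\partial\Lambda)$ is connected.

*Proof:* Join two vertices of this set by a shortest path in $U$. That path has no chord. If it leaves $\Lambda\cup\partial\Lambda$, it has a subpath with nonadjacent ends $p,q\in\partial\Lambda$ and nonempty interior outside $\Lambda\cup\partial\Lambda$. This subpath and a shortest $p$–$q$ path with interior in $\Lambda$ form a chordless cycle of length at least four. □

The last preliminary is a version of the known result on statements with a common scope (Malvestuto 1992), (Geiger and Pearl 1993). For a set $B$, let $P_B$ be the measure under which all variables in $B$ equal one uniform element of $\mathbb F$ and all others are zero. It violates $\langle X,Y|C\rangle$ exactly when $B$ meets $X$ and $Y$ and misses $C$.

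<u>Lemma 4</u>
Let $M$ be the semigraphoid closure of a set of triplets with scope $S$. Every $D\subset S$ has a partition into *atoms* such that

a) $\langle B,D\setminus B|S\setminus D\rangle\in M$ for every union $B$ of atoms;

b) $P_B$ satisfies $M$ for every atom $B$.

Consequently $M$ is a stochastic CI-model.

*Proof:* Let $\mathcal B$ be the family of sets $B\subset D$ with $\langle B,D\setminus B|S\setminus D\rangle\in M$. It is closed under complements in $D$.

Let $B\in\mathcal B$, and let $\langle X,Y|C\rangle\in M$ have scope $S$ and $C\cap B=\emptyset$. Then $M$ contains $\langle B\cap X,B\cap Y|S\setminus B\rangle$ and $\langle B\cap X,D\setminus B|S\setminus D\rangle$. Contraction gives $B\cap X\in\mathcal B$. In particular $\mathcal B$ is closed under intersection, so it is a Boolean algebra and its atoms satisfy a). The same observation shows that $P_B$ violates no generator of $M$ when $B$ is an atom.

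If $\langle x,y|Z\rangle\notin M$, take $D=S\setminus Z$. By a), $x$ and $y$ lie in one atom $B$, so $P_B$ violates this triplet. Now apply Lemma 1. □

## 3 MAIN RESULTS

We first describe a way of extending a measure from $S$ to $V$.

<u>Lemma 5</u>
Let $G$ be triangulated on $V\supset S$, let $U\subset V$ be connected, and let the random vector $\xi_S$ satisfy $I(G^S)$. For each outer component $\Lambda$ let $\gamma_\Lambda$ be a function on the configurations of $\partial\Lambda$ such that any two distinct configurations with the same image differ exactly at the coordinates in $U\cap\partial\Lambda$. Put
$$\eta_v=\xi_v\ \ (v\in S),\qquad \eta_v=\xi_{\partial\Lambda}\ \ (v\in\Lambda\cap U),\qquad \eta_v=\gamma_\Lambda(\xi_{\partial\Lambda})\ \ (v\in\Lambda\setminus U).$$
Then $\eta$ satisfies $I(G)$.

When every $\gamma_\Lambda$ is the identity, we call $\eta$ the *plain extension* of $\xi$.

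*Proof:* It suffices to treat $\langle A,B|C\rangle\in I(G)$ with scope $V$. No edge joins $A$ to $B$. Discard outcomes of probability zero and fix a nonempty event $\Omega=\{\eta_C=c\}$. Call $v$ *free* if $\eta_v$ is not constant on $\Omega$. All free vertices lie in $AB$.

We claim that, for each $\Lambda$, the free vertices of $\Lambda\cup\partial\Lambda$ lie all in $A$ or all in $B$. There are three cases.

1. If $\Lambda$ misses $C$, then $\Lambda$ lies on one side, say in $A$, and $\partial\Lambda\subset AC$.
2. If $\xi_{\partial\Lambda}$ is constant on $\Omega$, then $\Lambda\cup\partial\Lambda$ has no free vertex.
3. Otherwise $C$ contains a vertex of $\Lambda\setminus U$, so $\gamma_\Lambda(\xi_{\partial\Lambda})$ is constant on $\Omega$. The free vertices of $\Lambda\cup\partial\Lambda$ are then exactly those in $U$. By Lemma 3 they form a connected set, which must lie on one side.

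Let $A'$ and $B'$ be the sets of free vertices in $A\cap S$ and $B\cap S$, and put $C'=S\setminus A'B'$. By the claim, no edge of $G^S$ joins $A'$ to $B'$. Hence $\xi_{A'}$ and $\xi_{B'}$ are independent given $\xi_{C'}=c'$, where $c'$ is the value of $\xi_{C'}$ on $\Omega$.

On $\{\xi_{C'}=c'\}$, the claim makes each $\eta_v$ a function of $\xi_{A'}$ alone or of $\xi_{B'}$ alone. So within this event $\Omega$ is given by a condition on $\xi_{A'}$ together with a condition on $\xi_{B'}$. These two vectors therefore remain independent given $\Omega$. Finally, on $\Omega$ the vector $\eta_A$ is a function of $\xi_{A'}$, and $\eta_B$ is a function of $\xi_{B'}$. □

The next lemma finds two configurations that witness many dependences at once. We write $T_J=\bigcup_{j\in J}T_j$ and $J^c=\{1,\dots,k\}\setminus J$.

<u>Lemma 6</u>
Let $P$ be a measure over $R$. Let $Z_0,T_1,\dots,T_k\subset R$ be disjoint, with all $T_j\ne\emptyset$, and let $\alpha,\beta\in\{1,\dots,k\}$, possibly equal. Suppose that $P$ violates $\langle T_J,T_{J^c}|Z_0\rangle$ whenever $\alpha\in J$ and $\beta\notin J$.

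Then there are a random vector $\xi$ with CI-model $I(P)$, positive if $P$ is, and configurations $s^0,s^1$ of $Z_0T_1\cdots T_k$ with the following properties. The configurations agree on $Z_0$ and differ at every other coordinate. Moreover, if
$$f(h)=\Pr\big(\xi_{Z_0}=s^0_{Z_0},\ \xi_{T_j}=s^{h_j}_{T_j}\text{ for all }j\big),\qquad h\in\{0,1\}^k,$$
and $m_{uv}=\sum\{f(h):h_\alpha=u,\ h_\beta=v\}$, then $m_{00}m_{11}\neq m_{01}m_{10}$.

*Proof:* We first work with pairs $(s^0,s^1)$ that are only required to agree on $Z_0$. At the end we attach an independent nondegenerate bit to each variable of $T_1\cdots T_k$, with value $0$ in $s^0$ and value $1$ in $s^1$. This preserves the CI-model and positivity, and it makes the configurations differ where required. Up to a common positive factor, it replaces $f(h)$ by $f(h)\prod_j\lambda_j^{h_j}$. By choosing the laws of the bits we can obtain any $\lambda_1,\dots,\lambda_k>0$.

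If $\alpha=\beta$, start from any $s^0=s^1$ of positive probability. Then $m_{01}=m_{10}=0<m_{00}m_{11}$.

Let $\alpha\ne\beta$, and let $\mathcal J$ be the family of sets containing $\alpha$ but not $\beta$. For a pair $\pi=(s^0,s^1)$ with $f(\mathbf 0)f(\mathbf 1)>0$ put
$$\rho_J(\pi)=\frac{f(\mathbf 1_J)\,f(\mathbf 1_{J^c})}{f(\mathbf 0)\,f(\mathbf 1)}.$$
For $J\in\mathcal J$, the joint table of $T_J$ and $T_{J^c}$ at some value of $Z_0$ has a nonzero $2\times2$ minor. After exchanging its columns if necessary, this minor gives a pair $\pi_J$ with $\rho_J(\pi_J)<1$.

Form the product of $\sum_{L\in\mathcal J}n_L$ copies of $P$, where $n_L\geq1$, and use the pair $\pi_L$ in $n_L$ of the copies. The resulting pair has $\rho_J=\prod_L\rho_J(\pi_L)^{n_L}$. For each $J$, the equation $\rho_J=1$ either has no solution or confines $(n_L)$ to a proper hyperplane. Finitely many hyperplanes do not cover the positive integer vectors. So we can arrange that $\rho_J\neq1$ for all $J\in\mathcal J$.

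For this pair consider the polynomial
$$\Phi=\sum_hf(h)\prod_j\lambda_j^{h_j}=\mu_{00}+\mu_{10}\lambda_\alpha+\mu_{01}\lambda_\beta+\mu_{11}\lambda_\alpha\lambda_\beta ,$$
where the $\mu_{uv}$ are polynomials in the remaining $\lambda_j$ and $\mu_{00}\ne0$. Suppose that $\mu_{00}\mu_{11}=\mu_{01}\mu_{10}$ identically. Then
$$\mu_{00}\Phi=(\mu_{00}+\mu_{10}\lambda_\alpha)(\mu_{00}+\mu_{01}\lambda_\beta),$$
so no irreducible factor of $\Phi$ involves both $\lambda_\alpha$ and $\lambda_\beta$. Since $\Phi$ has degree one in each indeterminate, its irreducible factors involve disjoint sets of indeterminates. Thus $\Phi=\Phi_1(\lambda_J)\Phi_2(\lambda_{J^c})$ for some $J\in\mathcal J$. Comparing coefficients gives $\rho_J=1$, a contradiction.

Hence $\mu_{00}\mu_{11}-\mu_{01}\mu_{10}$ is nonzero at some positive $\lambda$. We choose the bits accordingly. □

Until Theorem 1 we use the following assumption.

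**(A)** $M$ is a stochastic CI-model over $R$, $G$ is a triangulated graph on $V$, $S=R\cap V$, and $I(G^S)\subset M$. We put $\overline M=\mathrm{sem}(M\cup I(G))$.

<u>Definition 4</u> (split triplet)
Let $t=\langle x,y|Z\rangle\in T(V)\setminus I(G)$, and let $U$ be the component of $G-Z$ containing $x$ and $y$. The *pieces* of $t$ and their *bases* are:

- each outer component $\Lambda$ meeting $\{x,y\}\cup(V\setminus U)$, with base $U\cap\partial\Lambda$;
- each of the singletons $\{x\},\{y\}$ that lies in $S$, with itself as base.

We call $t$ *split* if its pieces can be divided into two groups, with the piece of $x$ in the first and the piece of $y$ in the second, so that the unions $E_1,E_2$ of the bases in the two groups are disjoint and $\langle E_1,E_2|S\setminus U\rangle\in M$.

<u>Lemma 7</u>
Assume (A), and let $t\in T(V)\setminus I(G)$ be elementary. If $t$ is split, then $t\in\overline M$. Otherwise $t$ is violated by a measure over $R\cup V$ satisfying $M\cup I(G)$. If $M$ is positive, the marginal of this measure on $R$ can be chosen positive.

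*Proof:* Put $t^*=\langle x,y|V\setminus U\rangle$, $D=V\setminus UZ$ and $Z_0=S\setminus U$. We have $\langle xy,D|Z\rangle\in I(G)$. In any semigraphoid containing $I(G)$, both $t$ and $t^*$ are therefore equivalent to $\langle x,yD|Z\rangle$. So we may work with $t^*$.

Suppose that $t$ is split, and let $L_i$ be the union of the outer components in group $i$. The neighbours of $L_i$ lie in $E_iZ_0$. Hence $I(G)$ contains $\langle L_1,E_2|E_1Z_0\rangle$ and $\langle L_2,E_1L_1|E_2Z_0\rangle$. Two contractions, starting from $\langle E_1,E_2|Z_0\rangle$, give $\langle E_1L_1,E_2L_2|Z_0\rangle$. Since $V\setminus U\subset Z_0L_1L_2$, weak union and decomposition give $t^*$.

Suppose that $t$ is not split. Let $M=I(P)$, with $P$ positive if possible. If $U\cap S=\emptyset$, take the product of $P_U$ and the plain extension of $P$. The measure $P_U$ is constant on $R$, violates $t^*$, and satisfies $I(G)$ because $U$ is connected.

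Now let $U\cap S\neq\emptyset$. Since $U$ is connected, the pieces of $x$ and $y$ have nonempty bases. Merge overlapping nonempty bases until disjoint sets $T_1,\dots,T_k$ remain. Let $T_\alpha$ and $T_\beta$ contain the bases of the pieces of $x$ and $y$. If $\langle T_J,T_{J^c}|Z_0\rangle\in M$ with $\alpha\in J$ and $\beta\notin J$, then grouping the pieces according to $J$ would split $t$; pieces with empty base can go into either group. So Lemma 6 applies and provides $\xi,s^0,s^1$.

If an outer component $\Lambda$ is a piece, then $\partial\Lambda\subset Z_0T_1\cdots T_k$. In this case let $\gamma_\Lambda$ send $s^0_{\partial\Lambda}$ and $s^1_{\partial\Lambda}$ to a new symbol $*$ and leave all other configurations unchanged. For the remaining components let $\gamma_\Lambda$ be the identity. Lemma 5 extends $\xi$ to a vector $\eta$ satisfying $M\cup I(G)$.

Let $x^u$ be $s^u_x$ if $x\in S$, and $s^u_{\partial\Lambda}$ if $x\in\Lambda$. Define $y^v$ in the same way. Consider the event
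$$\eta_x=x^u,\qquad \eta_y=y^v,\qquad \eta_{Z_0}=s^0_{Z_0},\qquad \eta_l=*\ \text{ for all } l\in V\setminus SU .$$
It says that $\xi_{Z_0}=s^0_{Z_0}$ and that $\xi$ agrees with $s^0$ or $s^1$ on each base, the choice being $s^u$ for the piece of $x$ and $s^v$ for the piece of $y$. Overlapping bases must make the same choice, because $s^0$ and $s^1$ differ at each of their coordinates. The event therefore has probability $m_{uv}$. Since $m_{00}m_{11}\neq m_{01}m_{10}$, the triplet $t^*$ is violated. □

To obtain positive measures we attach *auxiliary signs*, that is, extra coordinates with values $\pm1$, to vertices outside $S$. In the next lemma the graph need not be triangulated.

<u>Lemma 8</u>
Let $\Lambda$ be an outer component of a graph $G$, let $r\in\Lambda$ (the *root*), and let $\emptyset\ne K\subset\partial\Lambda$. For $a\in K$ let $g_a$ be a function of the state of $a$ with $|g_a|\le1$. One can attach auxiliary signs to vertices of $\Lambda$ so that, for every $c\in(-1,1)$, there is a positive function $w$ of these signs and the states of $K$ with the following properties.

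a) $w$ factorizes over $G$, and its mean over the signs is $1+c\prod_{a\in K}g_a$.

b) $w\to1$ as $c\to0$.

c) When the signs at $r$ are fixed, $w=\prod_{a\in K}w_a$, where $w_a$ depends only on the state of $a$ and on signs that occur in no other factor.

*Proof:* For each $a$ choose a path from $a$ to $r$, of length $n_a$, whose other vertices lie in $\Lambda$. Attach new signs $\tau_{a,1},\dots,\tau_{a,n_a}$ to its successive vertices in $\Lambda$. Put $n=\sum n_a$, $\delta=|c|^{1/(n+1)}$ and
$$w=\Big(1+\mathrm{sgn}(c)\,\delta\prod_{a}\tau_{a,n_a}\Big)\prod_{a}\Big[(1+\delta g_a\tau_{a,1})\prod_{j<n_a}(1+\delta\tau_{a,j}\tau_{a,j+1})\Big].$$
Each sign occurs in exactly two factors, and the signs link all the factors together. On expansion, only the constant term and the product of all the second summands survive averaging. This gives a). Properties b) and c) can be read from the formula. □

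<u>Lemma 9</u>
Let $G$ be triangulated, and let $Q$ be a measure over $V$ that satisfies $I(G)$ and has a positive marginal $p$ on $S$. Then there is a positive measure $Q'$, with enlarged state spaces outside $S$, that has marginal $p$ on $S$ and satisfies $I(G)\subset I(Q')\subset I(Q)$.

*Proof:* First, every complete set $K$ of $G^S$ is complete in $G$ or lies in some $\partial\Lambda$. Indeed, let $a,b\in K$ be nonadjacent in $G$, so that $a,b\in\partial\Lambda$ for some $\Lambda$. A vertex of $K\setminus\partial\Lambda$ would be joined to $a$ and to $b$ by edges or by paths through other outer components. The union of these paths would be a connected set meeting $\Lambda\cup\partial\Lambda$ exactly in $\{a,b\}$, contrary to Lemma 3.

By (G2), $Q$ factorizes over $G$. Add $\varepsilon>0$ to each factor and normalize. This gives positive measures $Q_\varepsilon\to Q$ that factorize over $G$, with marginals $p_\varepsilon\to p$ on $S$. Both $p$ and $p_\varepsilon$ satisfy $I(G^S)$. By (G3),
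$$p/p_\varepsilon=\prod_K r_{K,\varepsilon},$$
where $K$ ranges over the complete sets of $G^S$, each $r_{K,\varepsilon}$ is a positive function of $\omega_K$, and $r_{K,\varepsilon}\to1$.

If $K$ is complete in $G$, multiply $Q_\varepsilon$ by $r_{K,\varepsilon}$. Otherwise write
$$r_{K,\varepsilon}(\omega_K)=\prod_{s}\Big(1+(r_{K,\varepsilon}(s)-1)\prod_{a\in K}\mathbf 1[\omega_a=s_a]\Big),$$
with $s$ ranging over the configurations of $K$. For each of these factors, multiply $Q_\varepsilon$ by the corresponding function $w$ of Lemma 8, using new signs every time. This is possible for small $\varepsilon$.

After normalization we have a positive measure that factorizes over $G$ and has marginal $p$ on $S$. As $\varepsilon\to0$, it converges to $Q$ with independent uniform signs attached. The limit has CI-model $I(Q)$. Violation of a triplet is an open condition, so any sufficiently small $\varepsilon$ will do. □

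We can now describe the closure.

<u>Corollary 1</u>
Assume (A). An elementary $t\in T(N)$ belongs to $\overline M$ iff $t\in M$, or $t\in I(G)$, or $t$ is split. Every other elementary triplet is violated by a measure satisfying $\overline M$, which can be chosen positive if $M$ is positive.

*Proof:* The listed triplets lie in $\overline M$ by Lemma 7. Let $t$ be another one. If its scope lies neither in $R$ nor in $V$, use Lemma 2. If the scope lies in $R$, use the plain extension of a measure inducing $M$. If it lies in $V$, use Lemma 7.

Suppose that $M$ is positive. In the last two cases the marginal $P'$ on $R$ can then be taken positive. Apply Lemma 9 to the marginal $Q$ on $V$. The positive measure $P'Q'/p$ has marginals $P'$ and $Q'$, so it satisfies $M\cup I(G)$ and still violates $t$. Variables outside $R\cup V$ are added as independent uniform bits. □

**THEOREM 1**
Let $M$ be a stochastic CI-model over $R$, and let $G$ be a triangulated graph on $V$ with $I(G)\cap T(R)\subset M$. Then $\mathrm{sem}(M\cup I(G))$ is a stochastic CI-model over any $N\supset R\cup V$, and its restriction to $R$ is $M$. It is a positive CI-model if $M$ is.

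*Proof:* Combine Corollary 1 with Lemma 1. The plain extension of a measure inducing $M$ shows that the closure has no new triplet in $T(R)$. □

For example, let $G$ have the cliques $R$ and $C\cup\{v\}$, where $C\subset R$ and $v\notin R$. The compatibility condition is then vacuous. Repeating this step from a single variable recovers the completeness theorem for the recursive lists of Bayesian nets. Theorem 1 allows the recursion to start from any CI-model.

We turn to several nets, under the following assumption.

**(B)** $G_1,\dots,G_m$, $m\geq2$, are graphs on $V_1,\dots,V_m$, and $V_i\cap V_j=S$ for all $i\neq j$. We put $\Sigma=\bigcup_iI(G_i)$.

Any two graphs satisfy (B).

<u>Definition 5</u> (test graph)
Let $H$ be the graph on $S$ whose edges are those common to all the traces $G_i^S$. For $t=\langle x,y|Z\rangle\in T(V_1)$, call an outer component of $G_1$ *active* if it meets $xyZ$. Let $W$ be the union of $S$ and the active components. The *test graph* $H_t$ has vertex set $W$. It contains the edges of $G_1$ that have an end in an active component. It joins $a,b\in S$ iff both of the following hold:

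(i) $a,b$ are adjacent in $G_1$, or lie in $\partial\Lambda$ for an inactive $\Lambda$;

(ii) $a,b$ are adjacent in $H$, or lie in $\partial\Lambda$ for an active $\Lambda$.

<u>Lemma 10</u>
Assume (B), and let $t=\langle x,y|Z\rangle\in T(V_1)$. If $t\in I(H_t)$, then $t\in\mathrm{gr}(\Sigma)$. Otherwise $t$ is violated by a positive measure satisfying $\Sigma$.

*Proof:* For the first part, by (G1) it suffices to derive $\langle a,b|W\setminus ab\rangle$ for each pair nonadjacent in $H_t$. If $a$ or $b$ lies outside $S$, or if (i) fails, this triplet belongs to $I(G_1)$.

If (ii) fails, then $\langle a,b|S\setminus ab\rangle\in I(G_i)$ for some $i$. Let $L_1$ be the union of the active components adjacent to $a$, and let $L_2$ be the union of the other active components. Then $b$ has no neighbour in $L_1$, so $I(G_1)$ contains $\langle L_1,b|S\setminus b\rangle$ and $\langle L_2,aL_1|S\setminus a\rangle$. Two contractions give $\langle aL_1,bL_2|S\setminus ab\rangle$, and weak union finishes the derivation.

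For the second part, take a simple path from $x$ to $y$ in $H_t-Z$. Give each vertex $v$ of the path a spin $\sigma_v=\pm1$. Apart from auxiliary signs, all other vertices have a single state. Let $Q_1$ be proportional to the product of the following factors, where each use of Lemma 8 has its own signs.

1. For each edge $ab$ of the path take $1+\frac12\sigma_a\sigma_b$. If $ab$ is not an edge of $G_1$, replace this factor by the function $w$ of Lemma 8 having it as mean. Place $w$ in an inactive component provided by (i).
2. Let $a,b$ be successive vertices of $S$ along the path, at distance $d$ on the path, and suppose they are nonadjacent in $H$. Then $a,b\in\partial\Lambda$ for an active $\Lambda$. This follows from (ii) if $d=1$; if $d>1$, the path runs through such a component. Take the function $w$ in $\Lambda$ with mean $1-2^{-d}\sigma_a\sigma_b$ and with root in $\Lambda\cap xyZ$.

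The measure $Q_1$ is positive and factorizes over $G_1$. Sum out all variables outside $S$. The stretch of the path between successive $a,b\in S$ contributes a multiple of $1+2^{-d}\sigma_a\sigma_b$, and the two end stretches contribute constants. For $a,b$ nonadjacent in $H$, the factor from step 2 turns this contribution into a constant. So the marginal $p$ of $Q_1$ on $S$ is proportional to a product of factors $1+2^{-d}\sigma_a\sigma_b$ over edges of $H$.

For $i>1$ each such edge belongs to $G_i^S$. Its factor can therefore be realized in $G_i$, either directly or by Lemma 8. This gives a positive $Q_i$ that factorizes over $G_i$ and has marginal $p$. The positive measure $p\prod_i(Q_i/p)$ has every $Q_i$ as a marginal, so it satisfies $\Sigma$.

It remains to show that $Q_1$ violates $t$. Otherwise, by weak union, $\sigma_x$ and $\sigma_y$ would be independent given all auxiliary signs at $xyZ$. Fix those signs and sum out the other auxiliary signs. The functions $w$ from step 1 contain no fixed sign, so they return multiples of $1+\frac12\sigma_a\sigma_b$. By Lemma 8c), those from step 2 return products of positive functions of single spins. The conditional table of $(\sigma_x,\sigma_y)$ is thus proportional to
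$$D_0\,\Theta\,D_1\,\Theta\cdots\Theta\,D_\ell,\qquad \Theta=\begin{pmatrix}3&1\\1&3\end{pmatrix},$$
where the $D_j$ are diagonal matrices with positive diagonal entries. This matrix is invertible, so $\sigma_x$ and $\sigma_y$ are dependent. □

**THEOREM 2**
Let $G_1,G_2$ be graphs on arbitrary subsets of $N$. More generally, let $G_1,\dots,G_m$ satisfy (B). Put $\Sigma=\bigcup_i I(G_i)$.

a) If the graphs are triangulated, then $\mathrm{sem}(\Sigma)$ is a stochastic CI-model. For every finite field $\mathbb F$ it is induced by a measure linear over $\mathbb F$.

b) For arbitrary graphs, $\mathrm{gr}(\Sigma)$ is a positive CI-model.

*Proof:* a) The semigraphoid $M_0=\mathrm{sem}(\bigcup_iI(G_i^S))$ is generated by triplets with scope $S$. By Lemma 4 it is a stochastic CI-model. Add $G_1,\dots,G_m$ one at a time by Theorem 1. At each step the new graph meets the old variables in $S$, and the net of its trace lies in $M_0$. The final model is $\mathrm{sem}(\Sigma)$.

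For linearity we use Lemma 1. Let $t=\langle x,y|Z\rangle\notin\mathrm{sem}(\Sigma)$. By Lemma 2 and renumbering, we may assume $t\in T(V_1)$. Apply Definition 4 to $M_0$ and $G_1$. By Lemma 7, $t$ is not split. If $U\cap S=\emptyset$, the measure $P_U$ satisfies $\Sigma$ and violates $t$.

Otherwise, partition $U\cap S$ into atoms by Lemma 4. Let $\xi$ vanish on $S\setminus U$ and be constant on each atom, with independent uniform values in $\mathbb F$ on different atoms. By Lemma 4b), $\xi$ satisfies $M_0$. Let $e$ be the indicator vector of $U$. Extend $\xi$ to $V_1$ by Lemma 5, with $\gamma_\Lambda$ the quotient map modulo the span of $e_{\partial\Lambda}$. Extend it plainly to the other $V_i$. The resulting vector $\eta$ is linear and satisfies $\Sigma$.

For $u\in\{0,1\}$ let $x^u,y^u$ be the values of $\eta_x,\eta_y$ when $\xi=ue_S$. On the event
$$\eta_x=x^u,\qquad\eta_y=y^v,\qquad\eta_{V_1\setminus U}=0,$$
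the vector $\xi$ is constant on each base. Its value is $u$ on the base of the piece of $x$, and $v$ on the base of the piece of $y$. Since $t$ is not split, Lemma 4a) shows that these two pieces are linked by a chain of pieces in which successive bases meet a common atom. So the event is impossible for $u\ne v$, while it has positive probability for $u=v$. Thus $\eta$ violates $t^*$, and hence $t$, as in the proof of Lemma 7.

b) Let $t\notin\mathrm{gr}(\Sigma)$ be elementary. It is violated by a positive measure satisfying $\Sigma$: use Lemma 10 if its scope lies in some $V_i$, and Lemma 2 otherwise. Such a measure satisfies $\mathrm{gr}(\Sigma)$, so Lemma 1 applies. □

The semigraphoid closure of $\langle A,B|C\rangle$ is the net of the triangulated graph with cliques $AC$ and $BC$. Studený's theorem is therefore the case of part a) with two graphs of two cliques each. Part b) has the following consequence for inference rules.

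<u>Corollary 2</u>
If the triplets in a set $\Sigma$ have at most two different scopes, then $\mathrm{gr}(\Sigma)$ is a positive CI-model. Every triplet valid in all positive measures satisfying $\Sigma$ is then derivable by the graphoid rules. In particular, these rules derive every inference rule that has at most two antecedents and is sound for positive measures.

*Proof:* Consider the members of $\Sigma$ with a given scope $V$. Join $a,b\in V$ unless one of these members has $a$ and $b$ on opposite sides, and call the graph $G$. All these members belong to $I(G)$. By weak union and (G1), they generate $I(G)$ as a graphoid. Now apply Theorem 2b). □

Finally we examine the hypotheses. The positive part of Theorem 1 characterizes triangulated graphs. The proof rests on a property of positive measures due to Spohn (1994).

<u>Proposition 1</u>
Let $G$ be a graph on $V$ that is not triangulated. Then there are $R\subset V$ and a positive CI-model $M\supset I(G)\cap T(R)$ over $R$ such that neither the semigraphoid closure nor the graphoid closure of $M\cup I(G)$ is a positive CI-model.

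*Proof:* Take a chordless cycle $\Gamma$ of length at least four, with successive vertices $a,z,b$. Let $Y\neq\emptyset$ be the set of its other vertices, let $\Pi$ be the path $\Gamma-z$, and put $O=V\setminus abzY$.

Apply Lemma 10 to $\Gamma$ and $\Pi$. The test graph of $t$ is $\Gamma$ if the scope of $t$ contains $z$, and $\Pi$ otherwise. So $\mathrm{gr}(I(\Gamma)\cup I(\Pi))$ contains neither $\langle a,b|z\rangle$ nor any $\langle a,v|b\rangle$ or $\langle b,v|a\rangle$.

Add $\langle a,b|\emptyset\rangle$ and $\langle b,a|\emptyset\rangle$ to this graphoid, and call the result $M_1$. Apart from symmetry, the new triplets can produce another triplet only by contraction with some $\langle a,B|b\rangle$ or $\langle b,B|a\rangle$, and none is present. So $M_1$ is a graphoid. For the same reason, adding the two triplets to $I(\Pi)$ gives a graphoid $M_2\subset M_1$. By Theorem 2b), $M_2$ is a positive CI-model.

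Let $M$ be the model over $R=V\setminus z$ obtained from $M_2$ by adding independent bits on $O$. It contains $I(G)\cap T(R)$. The triplets over $V$ that become trivial or belong to $M_1$ after deletion of $O$ form a graphoid. This graphoid contains $M\cup I(G)$ but not $\langle a,b|zO\rangle$.

On the other hand, let $P$ be positive and satisfy $M\cup I(G)$. From $\langle z,Y|abO\rangle$ we get
$$P^{abzO}=P\cdot P^{abO}/P^{abYO}.$$
The triplets $\langle a,b|zYO\rangle$, $\langle a,b|O\rangle$ and $\langle a,b|YO\rangle$ all hold. So each of the three functions on the right is the product of a function not involving $a$ and a function not involving $b$. Fixing the state of $Y$, we see that $P$ satisfies $\langle a,b|zO\rangle$. □

Triangulation cannot be omitted from Theorem 2a) either, nor from the first assertion of Theorem 1. The example below uses the same multiplication of factorizations as the four-variable rule (I:13) of Studený (2021).

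<u>Proposition 2</u>
There are a graph $G$ on ten variables and an edgeless graph $G'$ on six of them such that $\mathrm{sem}(I(G)\cup I(G'))$ is not a stochastic CI-model.

*Proof:* Let $S$ be the set of the six two-element subsets of $\{1,2,3,4\}$, and let $G'$ be edgeless on $S$. Divide $S$ into $A=\{12,23,34\}$ and $B=\{13,14,24\}$. Each of these is the edge set of a path through all four indices. Let $A_i$ and $B_i$ be the sets of their members containing $i$.

The graph $G$ has vertex set $S\cup Z$, where $Z=\{z_1,\dots,z_4\}$. The vertex $z_i$ is adjacent to $A_iB_i$. The remaining edges are 12–23, 23–34, 13–14, 14–24 and 23–14.

Let $P$ satisfy both nets, and discard states of probability zero. Then
$$P=\prod_{e\in S}P(\omega_e)\prod_iP(\omega_{z_i}\mid\omega_{A_iB_i}).$$
The net $I(G)$ contains $\langle A_i,B_i|\{z_i\}\cup(S\setminus A_iB_i)\rangle$. Hence the $i$-th conditional probability is a function of $z_iA_i$ times a function of $z_iB_i$. So $P$ satisfies $\langle A,B|Z\rangle$. We show that this triplet is not derivable.

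Take signs $\sigma_e$ for $e\in S$, and pairs of signs $(\alpha_i,\beta_i)$ as the states of $z_i$. Put $u_i=\prod_{e\in A_i}\sigma_e$ and $v_i=\prod_{e\in B_i}\sigma_e$, and let
$$Q\propto\prod_i(1+\tfrac12\alpha_iu_i)(1+\tfrac12\beta_iv_i).$$
This measure factorizes over $G$ and is uniform on $S$, so it satisfies both nets.

Fix $i$ and $e\in A$, and condition on $\alpha_j=\beta_j=1$ for all $j\neq i$. The three $u_j$ with $j\ne i$ are then independent with mean $\frac12$. Their product is $u_i$, and $\sigma_e$ is the product of some $k\ge1$ of them. Therefore
$$\mathrm{Cov}(\sigma_e,\alpha_i)=\tfrac12\,(2^{k-3}-2^{-k-3})>0.$$
The same computation applies to $e\in B$ and $\beta_i$. So $Q$ violates every $\langle e,z_i|Z\setminus z_i\rangle$.

Remove from $I(Q)$ all triplets whose conditioning set is exactly $Z$. Symmetry, decomposition and contraction can produce such a triplet only from another one. Weak union can produce one from a smaller conditioning set only if some $\langle e,z_i|Z\setminus z_i\rangle$ holds. So the remaining triplets form a semigraphoid. It contains $I(G')$. It also contains $I(G)$, because $G-Z$ is connected. It does not contain $\langle A,B|Z\rangle$. □

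## 4 CONCLUSION

The semigraphoid rules find all probabilistic consequences of two triangulated Markov nets, however many statements the nets contain. For positive measures, the graphoid rules do the same for two arbitrary nets. In that case the test graph of Definition 5 decides an elementary consequence in polynomial time. Theorem 1 adds a new operation to those known to preserve stochastic representability, for which see (Boege *et al.* 2024).

Without a condition such as (B), the number two cannot be increased. The triplets $\langle a,b|c\rangle$, $\langle a,c|d\rangle$ and $\langle a,d|b\rangle$ are the nets of three paths. With their symmetric images they form a graphoid, yet every measure satisfying them also satisfies $\langle a,c|b\rangle$ (Studený 1992).

Proposition 1 determines the graphs for which the positive part of Theorem 1 holds. We have not determined whether the part without positivity holds for some individual graphs that are not triangulated.

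## References

M. Baioletti, G. Busanello and B. Vantaggi (2009). Conditional independence structure and its closure: inferential rules and algorithms. *Int. J. Approx. Reasoning* 50, 1097–1114.

T. Boege (2022). Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. *Ann. Math. Artif. Intell.* 90; arXiv:2010.11914.

T. Boege, J. H. Bolt and M. Studený (2024). Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053.

M. Farber and R. E. Jamison (1986). Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods* 7, 433–444.

D. Geiger, A. Paz and J. Pearl (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation* 91, 128–141.

D. Geiger and J. Pearl (1990). Logical and algorithmic properties of independence and their application to Bayesian networks. *Ann. Math. Artif. Intell.* 2, 165–178.

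D. Geiger and J. Pearl (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* 21, 2001–2021.

S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.

C. T. Li (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* 69.

F. M. Malvestuto (1992). A unique formal system for binary decompositions of database relations, probability distributions, and graphs. *Information Sciences* 59, 21–52.

F. Matúš (1992). Ascending and descending conditional independence relations. *Trans. 11th Prague Conference*, vol. B, 189–200.

F. Matúš (2004). Towards classification of semigraphoids. *Discrete Math.* 277, 115–145.

J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

J. Pearl and A. Paz (1987). Graphoids: a graph-based logic for reasoning about relevance relations. *Advances in Artificial Intelligence II*, North-Holland.

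W. Spohn (1994). On the properties of conditional independence. *Patrick Suppes: Scientific Philosopher*, vol. 1, Kluwer, 173–194.

M. Studený (1992). Conditional independence relations have no finite complete characterization. *Trans. 11th Prague Conference*, vol. B, 377–396.

M. Studený (1994). Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *Proc. 10th Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6847.

M. Studený (1997). Semigraphoids and structures of probabilistic conditional independence. *Ann. Math. Artif. Intell.* 21, 71–98.

M. Studený (2021). Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities. *IEEE Trans. Inform. Theory* 67.
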